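# GraphFT: Tight Complexity Bounds for Large-Scale GNN Training via Feature Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a $K$-layer graph neural network (GNN) on $n$ nodes is a compositional problem with $K+1$ levels and $n$ blocks per level. For this problem, Yu et al. (2022) state that feature momentum finds an $\epsilon$-stationary point in $O(\epsilon^{-(K+2)})$ iterations. Later methods remove $K$ from the exponent, but they evaluate whole levels or need additional structure. We determine the joint dependence on $n$ and $\epsilon$ at every fixed depth. With sampled block queries, the complexity is $\Theta(\epsilon^{-4}+n\epsilon^{-3})$, up to a factor $\log(2n)$ in the second term. With exact block queries, it is $\Theta(\sqrt n\,\epsilon^{-2}+n\epsilon^{-3/2})$. The upper bounds are attained by two Adam-style algorithms, GraphFT-S and GraphFT-E, and the lower bounds hold for all randomized algorithms. For mean aggregators, GraphFT-E propagates over the graph only $O(\epsilon^{-3/2})$ times and reads no neighbors in between.

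## 1 Introduction

A GNN computes the representation of a node from those of its neighbors, so one gradient can depend on most of the graph. Sampling neighbors lowers this cost but biases the gradient. Reusing historical embeddings also lowers it, but the stored values become stale as the weights move.

Yu et al. (2022) study this trade-off through a multi-level problem in which each level consists of $n$ blocks and only a few blocks are queried per iteration. Their main theorem gives the rate $O(\epsilon^{-(K+2)})$ for GraphFM-IB, which combines moving averages of features with an Adam-style update. The exponent grows with depth, the dependence on $n$ is hidden in the constants, and the adaptive step sizes are assumed to be bounded.

In this work, we replace averaging by *feature transport* (FT): stored features are moved along Jacobians when the weights change. GraphFT-S works with the sampled oracle of Yu et al., and its leading term does not involve $n$. GraphFT-E works with exact block evaluations, which are available on any finite graph. It builds a model of the gradient that is an ordinary sum over blocks. The error of this model is quadratic in the distance moved, although only first derivatives are Lipschitz.

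We then prove matching lower bounds. For small $\epsilon$, a deep composition therefore costs the same, up to depth factors, as a single-level problem. The price of coupling the blocks is an additive term linear in $n$. Our results concern oracle complexity, and we report no experiments.

## 2 Related Work

**Historical embedding methods** include VR-GCN (Chen et al., 2018), GNNAutoScale (Fey et al., 2021) and GraphFM (Yu et al., 2022). Cong et al. (2021) and LMC (Shi et al., 2023) also store backward quantities. Noel et al. (2025) analyze Adam-type updates with neighbor sampling. SNI-GNN (Yu et al., 2026) extrapolates embeddings linearly in time.

**Multi-level methods** have level-independent exponents. Balasubramanian et al. (2022) use Jacobian-corrected tracking for an $\epsilon^{-4}$ rate, and our update (3) is of this kind. Jiang et al. (2026b) prove $O(\epsilon^{-4})$ without average smoothness. Zhang and Xiao (2021) obtain faster rates when the sample functions are smooth. These methods estimate a whole level at a time. Doing so costs $n$ block queries, while treating block sampling as noise makes their constants grow with $n$.

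**Multi-block methods** mostly treat the two-level objective $\frac1n\sum_i f_i(g_i(w))$. Jiang et al. (2026a) obtain $O(n\epsilon^{-4})$ in general. With average smoothness, their MSVR estimator gives $O(\epsilon^{-4}+n\epsilon^{-3})$, also in a single-point form, and a further variance reduction gives $O(n\epsilon^{-3})$. This is the closest precursor of Theorem 1, which allows any depth and arbitrary coupling, without average smoothness. For nested conditional expectations, Şen et al. (2026) need $O(\epsilon^{-4})$ scenarios under Hölder Hessians, with additional depth-dependent logarithms otherwise. That structure includes mean aggregation, where their bound is preferable for very large $n$, but it does not include general blocks.

**Lower bounds** for a single level are known. Arjevani et al. (2023) prove $\Omega(\epsilon^{-4})$ under bounded variance. The finite-sum bound $\Omega(\sqrt n\epsilon^{-2})$ is due to Fang et al. (2018) and, under individual smoothness, to Peng et al. (2026). We rederive these two terms because our class requires bounded Jacobians and bounded Jacobian estimates. The new terms are $n\epsilon^{-3}$ and $n\epsilon^{-3/2}$.

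## 3 The Proposed Feature Transport Method

**Notations.** Let $M=K+1$. Level $k\in\{1,\dots,M\}$ has $n_k\le n$ blocks, each a Euclidean vector, and the blocks of level $M$ are scalars. We minimize

$$F(w)=\frac1{n_M}\sum_i y_{M,i}(w),\qquad y_0(w)=w\in\mathbb R^D,\qquad y_k(w)=f_k(y_{k-1}(w)).$$

The $i$-th block $f_{k,i}$ may depend on all of level $k-1$. The formulation of Yu et al. is the case $n_M=1$.

We write $|\cdot|$ for the Euclidean norm, $\|x\|=\max_i|x_i|$ for the norm of a level, and $\|a\|_*=\sum_i|a_i|$ for its dual. Level 0 is a single block. Matrices carry the induced operator norms, and gradients are row vectors. Define the Jacobians and adjoints

$$J_k(w)=Df_k(y_{k-1}(w)),\qquad a_M=(1/n_M,\dots,1/n_M),\qquad a_{k-1}(w)=a_k(w)J_k(w).$$

Thus $\nabla F=a_0$.

**Assumption 1.** For all $k,i,x,x'$, we have $\|Df_{k,i}(x)\|\le1$ and $\|Df_{k,i}(x)-Df_{k,i}(x')\|\le L_g\|x-x'\|$. Also, $F(w^0)-\inf F\le\Delta$.

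**Assumption 2.** A *sampled query* $(k,i,x)$ uses fresh randomness to return $(\hat f,\hat J)$ with
$$\mathbb E\hat f=f_{k,i}(x),\quad \mathbb E|\hat f-f_{k,i}(x)|^2\le\sigma^2,\quad \mathbb E\hat J=Df_{k,i}(x),\quad \|\hat J\|\le1 .$$

An *exact query* returns $f_{k,i}(x)$ and $Df_{k,i}(x)$.

The bound 1 is a normalization. If it is $\ell>1$ instead, replace $f_k(x)$ by $\ell^{-k}f_k(\ell^{k-1}x)$. This divides $F$ by $\ell^M$ and multiplies our bounds by $\ell^{O(M)}$. Yu et al. state their assumptions in Euclidean norms. Since $|x|\le\sqrt n\|x\|$, each of their instances satisfies ours after such a rescaling, with constants that may depend on $n$.

The maximum norm has the advantage that mean aggregation is nonexpansive on every graph. Consider the GNN

$$h_v^k=\phi_{k,v}\Big(w,\ \operatorname*{mean}_{u\in\mathcal N_v\cup\{v\}}h_u^{k-1}\Big),\qquad F(w)=\operatorname*{mean}_{v\in\mathcal S}\ell_v(w,h_v^K),\tag{1}$$

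where $\phi_{k,v}$ and $\ell_v$ are Lipschitz with Lipschitz Jacobians. Carry $w$ through the levels as one extra block. The constants in Assumption 1 are then independent of the graph. If the $\phi_{k,v}$ are bounded and the aggregated vectors are taken as blocks, sampling one neighbor implements Assumption 2.

**Motivation of Algorithmic Design.** In general, an $\epsilon$-accurate gradient requires $\epsilon$-accurate features. A frozen feature loses this accuracy once the weights have moved by $\epsilon$. A feature transported along its Jacobian keeps it for a distance $\sqrt\epsilon$. Adjoints cannot be transported in the same way, since that would need second derivatives. We instead arrange that their error is multiplied by a second small quantity.

Both algorithms pass an estimate $g^t$ of $\nabla F(w^t)$ to Adam with gradient clipping:

$$\begin{aligned}
\hat g^t&=g^t\min\{1,\epsilon/|g^t|\},& m^t&=(1-\beta_1)m^{t-1}+\beta_1\hat g^t,\\
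v^t&=(1-\beta_2)v^{t-1}+\beta_2(\hat g^t)^2,\quad& w^{t+1}&=w^t-\eta\, m^t/(\sqrt{v^t}+\epsilon_0).
\end{aligned}\tag{2}$$

Here $m^{-1}=\hat g^0$ and $v^{-1}=0$. The values $\epsilon,\beta_1,\beta_2\in(0,1]$ and $\epsilon_0\ge\epsilon$ are arbitrary. We set

$$L=ML_g,\qquad\delta=\frac{\beta_1\epsilon}{12L},\qquad\eta=\frac{\delta\epsilon_0}{\epsilon},\qquad T=\Big\lceil\frac{8\Delta}{\delta\epsilon}\Big\rceil .$$

The output is $w^\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$. In the upper bounds, $O(\cdot)$ hides only polynomial dependence on $L_g,\sigma,\Delta$ and $1/\beta_1$.

### 3.1 Feature Transport with Sampled Queries

We maintain estimates $u_k^t$ of $y_k(w^t)$. They are occasionally reset from sampled values and are otherwise transported by sampled Jacobians.

A reset uses the *robust mean* of Nemirovski and Yudin (see Hsu and Sabato, 2016). It forms $G$ averages of $S_0$ samples each and returns the one whose median distance to the $G$ averages is smallest.

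The backward pass samples a path, as in randomized automatic differentiation (Oktay et al., 2021). Choosing each block according to its current adjoint keeps the variance independent of $n$. The parameters are

$$\begin{gathered}q=\lceil1/\epsilon\rceil,\qquad\rho=\frac{\epsilon}{24LM},\qquad b=\lceil576/\epsilon^2\rceil,\qquad G=2\lceil\log_22n\rceil+1,\\ S_0=1+\lceil(72\sigma/\rho)^2\rceil,\qquad S=\lceil288M^2q(1+\ln2n)\rceil .\end{gathered}$$

**Algorithm 1 (GraphFT-S).** For $t=0,\dots,T-1$:

1. Set $u_0^t=w^t$. For $k=1,\dots,K$ in order, update every block $i$ as follows. If $q$ divides $t$, let $u_{k,i}^t$ be the robust mean of values queried at $(k,i,u_{k-1}^t)$. Otherwise query $(k,i,u_{k-1}^{t-1})$ a total of $S$ times and set
$$u_{k,i}^t=u_{k,i}^{t-1}+\frac1S\sum_{j=1}^S\hat J^{(j)}\,(u_{k-1}^t-u_{k-1}^{t-1}).\tag{3}$$
2. To sample a path, start from $\hat a_M=a_M$. For $k=M,\dots,1$, choose $i$ with probability $|\hat a_{k,i}|$, query $(k,i,u^t_{k-1})$, and set $\hat a_{k-1}=\hat a_{k,i}\hat J/|\hat a_{k,i}|$. With the remaining probability set $\hat a_{k-1}=0$.
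3. Let $g^t$ be the average of $\hat a_0$ over $b$ independent paths, and apply (2).

**Convergence Analysis.** An iteration of GraphFM-IB makes a constant number of queries per level, so we compare total query counts. Our averages can be accumulated one query at a time, and no query needs a large neighborhood.

**Theorem 1.** *Under Assumptions 1 and 2, GraphFT-S satisfies $\mathbb E|\nabla F(w^\tau)|\le\epsilon$. Its number of sampled queries is*
$$O\big(M^2\epsilon^{-4}+M^6\,n\log(2n)\,\epsilon^{-3}\big).$$

The proof is in Appendix A.2.

### 3.2 Feature Transport with Exact Queries

A *snapshot* at $\bar w$ queries every block once. It stores $\bar y_k=y_k(\bar w)$, $\bar a_k=a_k(\bar w)$ and $U_k=J_k(\bar w)\cdots J_1(\bar w)$, with $U_0=I$. The transported features and the model gradient are

$$\tilde y_k(w)=\bar y_k+U_k(w-\bar w),\qquad \tilde g(w)=\bar a_0+\sum_{k=1}^M\bar a_k\big(Df_k(\tilde y_{k-1}(w))U_{k-1}-U_k\big).\tag{4}$$

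Lemma 3 shows that $|\tilde g(w)-\nabla F(w)|\le L^2|w-\bar w|^2$. Weighting residuals by approximate adjoints is a classical way to gain accuracy in numerical analysis (Pierce and Giles, 2000). Here it also removes the nesting: every input $\tilde y_{k-1}(w)$ is known without a query, so (4) is a plain sum over blocks.

We track this sum with the SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018). Let $\psi$ be the random function that equals

$$w\mapsto M\,\frac{\bar a_{k,i}}{|\bar a_{k,i}|}\,Df_{k,i}(\tilde y_{k-1}(w))\,U_{k-1}$$

with probability $|\bar a_{k,i}|/M$, and is zero with the remaining probability.

**Algorithm 2 (GraphFT-E).** Let $q=\lceil\epsilon^{-1/2}\rceil$ and $r=\lceil\sqrt{nM}\rceil$. For $t=0,\dots,T-1$:

1. If $q$ divides $t$, take a snapshot at $w^t$.
2. If $q$ or $r$ divides $t$, set $g^t=\tilde g(w^t)$. Otherwise draw independent copies $\psi_1,\dots,\psi_{4r}$ of $\psi$ and set
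$$g^t=g^{t-1}+\frac1{4r}\sum_j\big(\psi_j(w^t)-\psi_j(w^{t-1})\big).$$
3. Apply (2).

**Convergence Analysis.** The following results are proved in Appendix A.3.

**Theorem 2.** *Under Assumption 1, GraphFT-E satisfies $\mathbb E|\nabla F(w^\tau)|\le\epsilon$. Its number of exact queries is*
$$O\big(M^{3/2}\sqrt n\,\epsilon^{-2}+M^2\,n\,\epsilon^{-3/2}\big).$$

**Corollary 1.** *For the normalized GNN (1) with edge set $E$, the same expression bounds the number of evaluations of the node maps $\phi_{k,v},\ell_v$ and their Jacobians. Edges are read only during snapshots, $O(M^2|E|\epsilon^{-3/2})$ times in total.*

At fixed depth, the corresponding bounds for full-batch gradient descent are $O(n\epsilon^{-2})$ and $O(|E|\epsilon^{-2})$. Our saving has a cost in memory and message size, since $U_k$ holds $D$ numbers per feature coordinate.

Theorem 2 also improves the two-level finite-sum case $\frac1m\sum_{i\le m} f_i(\frac1p\sum_{j\le p}g_{ij}(w))$ when the components are individually smooth and Lipschitz. Taking the $g_{ij}$ as blocks gives $O(\sqrt{mp}\,\epsilon^{-2}+mp\,\epsilon^{-3/2})$. Jiang et al. (2026a) obtain $O(m\sqrt p\,\epsilon^{-2})$, and reach $O(\sqrt{mp}\,\epsilon^{-2})$ when every $\nabla f_i$ is linear. For $\epsilon\le1/(mp)$, we obtain the latter rate without linearity.

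## 4 Lower Bounds

**Theorem 3.** *There are absolute constants $c,\epsilon_*>0$ such that the following holds for all $K\ge1$, $n\ge1$ and $\epsilon\le\epsilon_*$. Suppose that a randomized algorithm makes at most $Q$ queries. Suppose also that its output satisfies $\mathbb E|\nabla F(\hat w)|\le\epsilon$ on every instance, of any dimension, with $L_g=\sigma=\Delta=1$ and $w^0=0$. Then*

$$Q\ge c\,(\epsilon^{-4}+n\epsilon^{-3})\ \text{ for sampled queries},\qquad Q\ge c\,(\sqrt n\,\epsilon^{-2}+n\epsilon^{-3/2})\ \text{ for exact queries}.$$

The proof is in Appendix B. The instances behind the terms linear in $n$ use a general aggregator, as the formulation of Yu et al. permits. We do not claim that these terms are necessary for mean aggregators.

**Remark.** Theorem 3 excludes the exponent $K+2$ at $K=1$. The last display in the proof of Yu et al. contains a term of order $\beta_{0,K}$, their top-level momentum parameter. Making that term $O(\epsilon^2)$ changes their exponent to $K+3$. Our proofs do not use their theorem.

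## 5 Conclusion

Feature transport gives the optimal number of exact block queries at every fixed depth, and the optimal number of sampled queries up to one logarithm. Removing that logarithm, finding the optimal dependence on depth, and avoiding the storage of $U_k$ remain open.

# Appendix

## A Convergence Analysis of GraphFT

### A.1 Lemmas

**Lemma 1.** *We have $\|a_k\|_*\le1$ and $\|Dy_k\|\le1$. The maps $J_k$, $Dy_k$ and $a_k$ are Lipschitz in $w$ with constants $L_g$, $kL_g$ and $(M-k)L_g$, respectively. In particular, $F$ is $L$-smooth.*

*Proof.* The operator norm of a map into a level is the maximum of the norms of its blocks. Hence $\|J_k\|\le1$, which gives the first two bounds. It follows that $y_{k-1}$ is 1-Lipschitz, so $J_k$ is $L_g$-Lipschitz. For the remaining claims, replace one factor at a time in $Dy_k=J_k\cdots J_1$ and $a_k=a_MJ_M\cdots J_{k+1}$. ∎

The next lemma adapts the descent argument for normalized steps of Cutkosky and Mehta (2020).

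**Lemma 2.** *The update (2) always satisfies $|w^{t+1}-w^t|\le\delta$. If $\mathbb E|g^t-\nabla F(w^t)|\le\epsilon/12$ for all $t$, then $\mathbb E|\nabla F(w^\tau)|\le\epsilon$.*

*Proof.* Every coordinate of $v^t$ is at most $\epsilon^2$. So the step is $-(\delta/\epsilon)H^tm^t$, where $H^t$ is diagonal with entries in $[1/2,1]$. Since $|m^t|\le\epsilon$, the first claim follows.

For any vector $x$ and any $s\le t$, the inequality $z\min\{z,\epsilon\}\ge\epsilon z-\epsilon^2/4$ gives

$$\langle x,H^t\hat g^s\rangle\ge\tfrac12|g^s|\min\{|g^s|,\epsilon\}-\epsilon|x-g^s|\ge\tfrac\epsilon2\big(|x|-\tfrac\epsilon4-3|x-g^s|\big).$$

The vector $m^t=\sum_{s\le t}\alpha_{t,s}\hat g^s$ is a convex combination with $\sum_s\alpha_{t,s}(t-s)\le(1-\beta_1)/\beta_1$. Moreover, $\mathbb E|g^s-\nabla F(w^t)|\le\epsilon/12+L\delta(t-s)$. Taking $x=\nabla F(w^t)$ and using smoothness, we get

$$\mathbb EF(w^{t+1})\le\mathbb EF(w^t)-\frac\delta2\Big(\mathbb E|\nabla F(w^t)|-\frac\epsilon2-3L\delta\frac{1-\beta_1}{\beta_1}\Big)+\frac{L\delta^2}2 .$$

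Summing over $t$ yields $\mathbb E|\nabla F(w^\tau)|\le\frac{2\Delta}{\delta T}+\frac\epsilon2+\frac{3L\delta}{\beta_1}\le\epsilon$. ∎

**Lemma 3.** *For all $w$ and $\bar w$, the model (4) satisfies $|\tilde g(w)-\nabla F(w)|\le L^2|w-\bar w|^2$.*

*Proof.* Let $R=|w-\bar w|$. We have
$$a_k(w)\big(J_k(w)-J_k(\bar w)\big)U_{k-1}=a_{k-1}(w)U_{k-1}-a_k(w)U_k .$$
The sum over $k$ telescopes to $\nabla F(w)-\bar a_0$. Subtracting (4), we obtain

$$\begin{aligned}\nabla F(w)-\tilde g(w)={}&\sum_k\big(a_k(w)-\bar a_k\big)\big(J_k(w)-J_k(\bar w)\big)U_{k-1}\\&+\sum_k\bar a_k\big(J_k(w)-Df_k(\tilde y_{k-1}(w))\big)U_{k-1}.\end{aligned}$$

By Lemma 1, the $k$-th term of the first sum has norm at most $(M-k)L_g^2R^2$. Lemma 1 also gives $\|y_{k-1}(w)-\tilde y_{k-1}(w)\|\le(k-1)L_gR^2/2$. So the $k$-th term of the second sum has norm at most $(k-1)L_g^2R^2/2$. The total is at most $M^2L_g^2R^2$. ∎

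**Lemma 4.** *In Algorithm 1, the residuals $\xi_k^t=u_k^t-f_k(u_{k-1}^t)$ satisfy $\mathbb E\|\xi_k^t\|\le\rho$ for $1\le k\le K$.*

*Proof.* Consider a reset, condition on its input, and let $s=\sigma/\sqrt{S_0}$. Suppose that more than half of the $G$ averages lie within $z$ of the true value. Each of these has median distance at most $2z$, and hence so does the selected average. Two majorities intersect, so the selected average is within $3z$ of the true value.

By Chebyshev's inequality and a union bound, for $z\ge4s$,
$$\Pr(\|\xi_k^t\|>3z)\le n\,2^G(s/z)^G\le(4s/z)^G\le(4s/z)^2.$$
Integration gives $\mathbb E\|\xi^t_k\|\le24s\le\rho/3$ at reset times.

At other times, (3) gives $\|u_k^t-u_k^{t-1}\|\le\delta$ by induction on $k$. Put $x=u_{k-1}^{t-1}$ and $h=u_{k-1}^t-x$. Then

$$\xi_{k,i}^t-\xi_{k,i}^{t-1}=\frac1S\sum_j\big(\hat J^{(j)}-Df_{k,i}(x)\big)h-\big[f_{k,i}(x+h)-f_{k,i}(x)-Df_{k,i}(x)h\big].$$

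Since the last reset, the bracketed terms contribute at most $qL_g\delta^2/2\le\rho/3$.

Both $x$ and $h$ are determined before these Jacobians are drawn. The other terms therefore form a martingale $Z_i$ with at most $qS$ increments, each of norm at most $2\delta/S$. We use Theorem 3.5 of Pinelis (1994): a Hilbert-space martingale that starts at zero and has increments bounded by constants $c_j$ satisfies $\Pr(|Z|\ge z)\le2\exp(-z^2/(2\sum_jc_j^2))$. A union bound and integration give

$$\mathbb E\max_i|Z_i|^2\le\frac{8q\delta^2(1+\ln2n)}S\le\frac{\delta^2}{36M^2}\le\frac{\rho^2}9 .$$

Adding the three contributions proves the lemma. ∎

### A.2 Proof of Theorem 1

Condition on $u^t$. By induction, $\|\hat a_k\|_*\le1$, so the sampling probabilities are valid. Also $\mathbb E[\hat a_{k-1}\mid\hat a_k]=\hat a_kDf_k(u_{k-1}^t)$. Thus $g^t$ has conditional mean $a_MDf_M(u^t_{M-1})\cdots Df_1(u_0^t)$ and conditional variance at most $1/b$.

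Since each $f_k$ is 1-Lipschitz, $\|u_k^t-y_k(w^t)\|\le\sum_{j\le k}\|\xi_j^t\|$. Replacing one Jacobian at a time shows that the conditional mean is within $L\sum_{j\le K}\|\xi_j^t\|$ of $\nabla F(w^t)$. By Lemma 4,
$$\mathbb E|g^t-\nabla F(w^t)|\le LM\rho+b^{-1/2}\le\epsilon/12,$$
and Lemma 2 applies.

We have $T=O(M\epsilon^{-2})$, so the numbers of queries are at most:

- $TbM=O(M^2\epsilon^{-4})$ for the paths;
- $TnMS=O(M^4n\log(2n)\epsilon^{-3})$ for transport;
- $\lceil T/q\rceil nMGS_0=O(M^6n\log(2n)\epsilon^{-3})$ for the resets. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

The probabilities defining $\psi$ sum to at most 1, by Lemma 1. For fixed $w,w'$,
$$\mathbb E[\psi(w)-\psi(w')]=\tilde g(w)-\tilde g(w'),\qquad|\psi(w)-\psi(w')|\le L|w-w'|.$$
Fewer than $r$ steps have passed since $\tilde g$ was last evaluated in full, and the snapshot has not changed during them. Their errors are martingale differences, so
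$$\mathbb E|g^t-\tilde g(w^t)|^2\le r\cdot\frac{L^2\delta^2}{4r}\le(\epsilon/24)^2.$$
Lemma 3 gives $|\tilde g(w^t)-\nabla F(w^t)|\le L^2(q-1)^2\delta^2\le\epsilon/144$. Hence Lemma 2 applies. The number of queries is at most $nM(\lceil T/q\rceil+\lceil T/r\rceil)+8rT$, which proves Theorem 2.

For the corollary, let each node store the neighborhood means of $\bar y_{k-1}$ and $U_{k-1}$ at a snapshot. Then $Df_{k,v}(\tilde y_{k-1}(w))U_{k-1}$ is obtained from these stored means and one Jacobian of the node map. No edge is read. There are $O(M\epsilon^{-3/2})$ snapshots, and each reads every edge $O(M)$ times. ∎

## B Analysis of the Lower Bounds

We use a chain of hidden directions in the manner of Carmon et al. (2020). The cutoff $\Theta_s$ below follows Arjevani et al. (2023), and spreading each stage over all components follows Peng et al. (2026). The new ingredient is a chain of varying scales whose shortest links are locked by $n$ intermediate features.

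Below, $\gamma>0$ is sufficiently small and $C$ denotes absolute constants.

### B.1 Setting and Lemmas

Fix a smooth nondecreasing function $\Gamma$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. It is nonnegative with bounded second derivative, so $\Gamma'^2\le C\Gamma$. Let $\nu(x)=\sqrt{1+|x|^2}$ and $\chi(x)=x/\nu(x)$. Then $|\chi|<1$, and the first two derivatives of $\nu$ and $\chi$ are bounded independently of the dimension.

There are $P$ stages. Their *secrets* $e_1,\dots,e_P$ are independent and uniform on $\{\pm(nd)^{-1/2}\}^{nd}$. Each $e_s$ consists of $n$ pieces $e_{s,j}\in\mathbb R^d$. The *scales* satisfy
$$\lambda_s\ge\gamma,\qquad\lambda_{s+1}\le2\lambda_s,\qquad\gamma\sum_s\lambda_s\le1 .$$
In particular, $\gamma\sqrt P\le1$. Write $w=(\lambda_1x_1,\dots,\lambda_Px_P)$ with $x_s\in\mathbb R^{nd}$, and set

$$c_s=\langle e_s,\chi(x_s)\rangle,\qquad p_s=8c_s-\nu(x_s),\qquad\Gamma_s=\Gamma(p_s),\qquad\Gamma_0=1 .$$

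If $c_s\le1/8$, then $\Gamma_s$ and its gradient vanish. Define

$$F(w)=\gamma\sum_{s=1}^P\lambda_s\big[\nu(x_s)-8\theta_s(1+c_s)\big],\qquad\theta_s=\pi_s(\Gamma_{s-1}),\tag{5}$$

where each $\pi_s$ is smooth and nondecreasing, with $\pi_s(0)=0$ and $\pi_s(1)=1$.

**Lemma 5.** *We have $F(0)-\inf F\le16$. If $c_P\le1/8$, then $|\nabla F(w)|\ge3\gamma/8$.*

*Proof.* Each bracket in (5) is at most 1 at the origin and at least $-15$ everywhere. This gives the first claim.

If $c_P\le 1/8$, there is a first $s$ with $p_s<1$, and then $\theta_s=1$. Since $\theta_{s+1}$ is nondecreasing in $p_s$, the gradient of $F$ in the $s$-th group of coordinates is $-\gamma\alpha\nabla_{x_s}p_s$ for some $\alpha\ge1$. Dropping the index, we have $\nabla p=\frac8\nu(e-c\chi)-\chi$ and $8c<1+\nu$.

- If $\nu\ge2$, then $\langle\nabla p,\chi\rangle=8c/\nu^3+1/\nu^2-1\le-3/8$.
- If $\nu\le2$, then $c^2\le3/4$ and $c\le3/8$, so $\langle\nabla p,e\rangle=8(1-c^2)/\nu-c\ge5/8$.

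In both cases $|\nabla p|\ge3/8$. ∎

Let $\mu\in(0,1/2]\cup\{1\}$. A *probe* of $e_s$ selects $j$ and returns a copy $\tilde e_{s,j}$ of $e_{s,j}$ in which each sign is flipped independently with probability $(1-\mu)/2$. Thus $\mathbb E[\tilde e_{s,j}\mid e_s]=\mu e_{s,j}$.

Each query will determine, without reference to the secrets, at most two *test vectors* of norm at most 1 for each stage. The query *passes* stage $s$ if one of these vectors $z$ has $\langle e_s,z\rangle>1/8$. Every query passes stage 0. The output is treated as a last, unanswered query with tests $\chi(x_s)$.

Call stage $s$ *hard* if there is a rule that correctly generates the answer to every query passing no stage $\ge s$. The rule may use $e_1,\dots,e_{s-1}$ and fresh randomness. If the query passes stage $s-1$, it may also use one probe of $e_s$.

**Lemma 6.** *Suppose that $N\ge1$ stages are hard and $Q\le Nn/(2048\mu^2)$. As $d\to\infty$, the probability that the output passes stage $P$ tends to zero, uniformly over algorithms with at most $Q$ queries.*

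*Proof.* Let $m=\lfloor n/(2048\mu^2)\rfloor$ and fix a hard stage $s$. Simulate the algorithm by answering every query with the rule for $s$. Stop upon receiving a query that would need probe number $m+1$. Couple the simulation with the real run so that they agree up to and including the first query that stops it or passes a stage $\ge s$. We show that, with probability $1-o(1)$, no simulated query passes a stage $\ge s$.

Condition on $e_1,\dots,e_{s-1}$ and on the internal randomness of the algorithm and the rule. Given any history of probes, the likelihood factorizes over coordinates. Hence the signs of $e_s,\dots,e_P$ remain independent, and $e_{s+1},\dots,e_P$ have conditional mean zero.

Let $b(\ell)$ be the posterior mean of one sign after $\ell$ probes of its piece. We claim that $\mathbb Eb(\ell)^2\le4\ell\mu^2$. This is immediate if $\ell=0$ or $\ell\mu^2\ge1$. Otherwise $\mu\le1/2$ and $b(\ell)=\tanh(X\operatorname{artanh}\mu)$, where $X$ is the sum of the observed signs. The claim then follows from $\mathbb EX^2\le\ell+\ell^2\mu^2\le2\ell$ and $\operatorname{artanh}^2\mu\le2\mu^2$.

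Generate $m$ probes of every piece in advance. By the law of large numbers, with probability $1-o(1)$, the average of $b(\ell)^2$ over the $d$ coordinates of a piece is at most $8\ell\mu^2$, simultaneously for all pieces and all $\ell\le m$. On this event, however the probes are allocated, the posterior mean $\bar e_s$ always satisfies
$$|\bar e_s|^2\le8m\mu^2/n\le1/256 .$$

Given a history with $|\bar e_s|\le1/16$, the inner product in any test of a stage $\ge s$ has mean at most $1/16$ and variance at most $1/(nd)$. It exceeds $1/8$ with probability at most $256/(nd)$. A union bound over at most $2P(Q+1)$ tests proves the assertion about the simulation.

Consequently, with probability $1-o(1)$, the following holds for all hard $s$. If the real run ever passes a stage $\ge s$, it first makes at least $m+1$ queries whose highest passed stage is $s-1$. These sets of queries are disjoint for different $s$. An output passing stage $P$ would thus require $N(m+1)>Q$ queries. ∎

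### B.2 Proof of Theorem 3

We construct two-level instances with objective (5) for which all bounds in Assumptions 1 and 2 hold with an absolute constant $C_0\ge1$. Replacing $f_1$ by $f_1/C_0$ and $f_2(x)$ by $f_2(C_0x)/C_0^3$ makes these bounds at most 1. Identity levels extend the instance to any depth.

Take $\gamma=6C_0^3\epsilon$ and $d$ large. If $Q\le Nn/(2048\mu^2)$, Lemmas 5 and 6 show that the expected gradient norm of the rescaled objective is at least $\frac12\cdot\frac{3\gamma}{8C_0^3}>\epsilon$. This holds on average over the secrets, and hence for one choice of them. Each construction therefore proves
$$Q=\Omega(Nn/\mu^2).\tag{6}$$

**The single-level terms.** Let $\lambda_s=\lambda$, $P=\lfloor1/(\gamma\lambda)\rfloor$ and $\theta_s=\Gamma_{s-1}$. Put $A_s=\sum_{r\ge s}\Gamma_r$ and $\Theta_s=1-\Gamma(A_s)$. For vectors $v_s$ with $|v_s|\le B$, where $B\ge1$, define

$$F_v=F-8\gamma\lambda\sum_s\Theta_s\omega_s,\qquad\omega_s=\Gamma_{s-1}\langle v_s-e_s,\chi(x_s)\rangle .$$

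We first show that $\sum_s\Theta_s\omega_s$ and its first two derivatives in $x$ are $O(B)$. Terms with $A_s\ge1$ vanish together with their derivatives. The other indices form a final segment on which $\sum\Gamma_{s-1}\le2$. On this segment $|\nabla A_s|^2\le CA_s\le C$, and $\nabla^2A_s$ is block diagonal and bounded. So $\Theta_s$ has bounded first and second derivatives.

Along a unit direction $\zeta$, put $t_s=|\zeta_{s-1}|+|\zeta_s|$, with $\zeta_0=0$. Then
$$|\omega_s|\le CB\,\Gamma_{s-1},\qquad|\omega_s'|\le CB\sqrt{\Gamma_{s-1}}\,t_s,\qquad|\omega_s''|\le CB\,t_s^2 .$$
Each of these sums to $O(B)$ over the segment, the second by Cauchy–Schwarz. This proves the assertion.

In the same variables, $F/(\gamma\lambda)$ has gradient $O(\sqrt P)$ and a bounded block-tridiagonal Hessian. Returning to $w$, we obtain

$$|F_v-F|\le C\gamma\lambda B,\quad|\nabla F_v|\le C(1+\gamma B),\quad\|\nabla^2F_v\|\le\frac{C\gamma B}\lambda,\quad\|\nabla^2F\|\le\frac{C\gamma}\lambda.\tag{7}$$

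Give a query at $w$ the tests $\chi(x_s)$, and suppose that it passes no stage $\ge s$. At this point, $\Gamma_r$ and $\nabla\Gamma_r$ vanish for all $r\ge s$, while $\Theta_s=1$ and $\nabla\Theta_s=0$. In both value and gradient, the terms of $F_v$ after the $s$-th involve no secret. The earlier terms involve only $e_r,v_r$ with $r<s$. The $s$-th term agrees with
$$\gamma\lambda\big[\nu(x_s)-8\Gamma_{s-1}(1+\langle v_s,\chi(x_s)\rangle)\big],$$
which needs $v_s$ only if stage $s-1$ is passed. So every stage is hard, provided that each $v_s$ is generated by one probe.

- *Exact queries, $n\le\gamma^{-2}$.* Let block $j$ of level 1 be $F_v$, where $v_s$ equals $ne_{s,j}$ on piece $j$ and zero elsewhere. Level 2 averages the blocks, which gives $F$, and its queries reveal nothing. With $B=\sqrt n$, $\lambda=\gamma\sqrt n$ and $\mu=1$, the bounds (7) verify the assumptions. Then (6) gives $\Omega(\sqrt n\,\gamma^{-2})$.
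- *Sampled queries.* Use the construction with $n=1$, the block $F$, and the identity as level 2. Let $\lambda=\mu=\gamma$. Answer a query by the value and gradient of $F_v$ with fresh $v_s=\tilde e_{s,1}/\gamma$. These answers are unbiased, and (7) with $B=1/\gamma$ verifies the assumptions. Then (6) gives $\Omega(\gamma^{-4})$.

**The terms linear in $n$.** Let $\Lambda\in[\sqrt\gamma,2)$ be $\gamma$ times a power of two. The scales run $N=\lfloor1/(2\gamma\Lambda)\rfloor$ times through the cycle $\gamma,2\gamma,4\gamma,\dots,\Lambda$. Let $\mathcal L$ be the set of first stages of the cycles. Block $j$ of level 1 is

$$h_j(w)=\big(\gamma\sqrt n\,\Gamma_{s-1}\,e_{s,j}\big)_{s\in\mathcal L},$$

and block 1 also carries a copy of $w$. Level 2 is the function of $(w,h)$ given by the sum in (5), with $\theta_s=\Gamma_{s-1}$ for $s\notin\mathcal L$ and

$$\theta_s=\Gamma\big(8\langle e_s,z_s\rangle-1\big),\qquad z_s=n^{-1/2}\big(\chi(h_{j,s}/\gamma)\big)_{j\le n},\qquad s\in\mathcal L .$$

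At $h=h(w)$ we have $\langle e_s,z_s\rangle=\Gamma_{s-1}/\sqrt{1+\Gamma_{s-1}^2}$. The composition therefore has the form (5), with $\pi_s(a)=\Gamma(8a/\sqrt{1+a^2}-1)$ for $s\in\mathcal L$.

*Regularity.* The nonconstant components of $h_j$ depend on disjoint groups of variables, each of scale $\Lambda$. Hence $\|Dh_j\|\le C\gamma/\Lambda\le C$ and $\|D^2h_j\|\le C\gamma/\Lambda^2\le C$.

For level 2, take a direction $(\zeta,\dot h)$ in the variables $(w,h)$ with $|\zeta|\le1$ and $\max_j|\dot h_j|\le1$. Put
$$t_s^2=|\zeta_{s-1}|^2+|\zeta_s|^2+\frac1n\sum_j|\dot h_{j,s}|^2,$$
omitting the last term when $s\notin\mathcal L$. Then $\sum_st_s^2\le3$.

For $s\in\mathcal L$, we have $\lambda_s=\gamma$, and the first two directional derivatives of $\langle e_s,z_s\rangle$ are bounded by $Ct_s/\gamma$ and $Ct_s^2/\gamma^2$. For the other stages, we use $\lambda_s\le2\lambda_{s-1}$. In either case, the $s$-th term of level 2 has first derivative at most $C\gamma t_s$ and second derivative at most $C\gamma t_s^2/\lambda_s\le Ct_s^2$. Since $\gamma\sqrt P\le1$, both sums over $s$ are bounded. Polarization then bounds the Hessian in the required operator norm.

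*Hardness.* Every query has the tests $\chi(x_s)$. A level-2 query also has the tests $z_s$ for $s\in\mathcal L$. Fix $s\in\mathcal L$ and a query that passes no stage $\ge s$.

At level 2, every $\theta_r$ with $r\ge s$ vanishes together with its gradient. For $r\in\mathcal L$, this is because the test $z_r$ fails. For $r\notin\mathcal L$, it is because $r-1\ge s$. So the answer depends only on $e_1,\dots,e_{s-1}$.

At block $j$ of level 1, the components after $s$ vanish together with their Jacobians. Component $s$ needs only the piece $e_{s,j}$ of $e_s$, and only if stage $s-1$ is passed. Thus all $N$ stages in $\mathcal L$ are hard for exact queries, with $\mu=1$.

- *Exact queries.* Take $\Lambda\in[\sqrt\gamma,2\sqrt\gamma)$. Then $N=\Omega(\gamma^{-3/2})$, and (6) gives $\Omega(n\gamma^{-3/2})$. This also dominates $\sqrt n\gamma^{-2}$ in the range $n>\gamma^{-2}$ omitted above.
- *Sampled queries.* Take $\Lambda\in[1,2)$ and $\mu=\gamma$, and answer level 2 exactly. For block $j$ of level 1, find the largest $s\in\mathcal L$ with $\Gamma_{s-1}>0$. In that component, replace $e_{s,j}$ by $\tilde e_{s,j}/\gamma$ in both the value and the Jacobian. The answer is unbiased, and each part changes by at most $C$. If a query passes no stage $\ge s$, then component $s$ either vanishes or is the altered one. So the stages in $\mathcal L$ are hard with $\mu=\gamma$. Now $N=\Omega(1/\gamma)$, and (6) gives $\Omega(n\gamma^{-3})$.

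In each oracle model, the larger of the two lower bounds is at least half of their sum. Since $\gamma=\Theta(\epsilon)$, the theorem follows. ∎
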